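# Repair-Based Inconsistency Degrees under Fixed Constraints: When the Ratio *d* Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction of tuples that must be deleted from a database to satisfy denial constraints with at most $d$ atoms can be approximated within ratio $d$. We determine how many built-in comparisons a *fixed* set of constraints needs for this ratio to be optimal. Assume the Unique Games Conjecture and P ≠ NP. For every $d\ge3$, no smaller ratio is possible for one particular constraint with $d$ atoms and a single $\neq$. For $d=2$, the same holds for one constraint with four order comparisons. Both counts are minimal: unconditionally, every fixed set of constraints with fewer comparisons in each constraint admits a ratio below $d$.

## 1 Introduction

A database is close to being consistent when few tuples have to be given up to restore its integrity constraints. Bertossi [3] studied the resulting *inconsistency degree*, the fraction of tuples missing from a cardinality-repair. He showed that computing it is intractable in data complexity. He also showed that, for denial constraints (DCs) with at most $d$ atoms, it can be approximated within ratio $d$, by covering the hyperedges of the conflict-hypergraph.

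A footnote in [3] recalls that ratio $d-\varepsilon$ is out of reach for this covering problem. This is a theorem of Khot and Regev [12], under the Unique Games Conjecture (UGC), and it concerns arbitrary $d$-uniform hypergraphs. It does not settle the question in data complexity. Over a fixed schema, a database with $N$ tuples is described by $O(N\log N)$ bits, up to an order-preserving renaming of values. Most hypergraphs, even of large constant degree, are therefore not conflict-hypergraphs of a given set of DCs.

The usual way around this is to store the hyperedges in a relation, as Lopatenko and Bertossi do for graphs [15]. This uses up one atom, and gives hardness only for ratios below $d-1$. For functional dependencies (FDs), where $d=2$, Livshits, Kimelfeld and Roy [14] identified the APX-complete cases. Miao et al. [16] proved hardness below $17/16$ for several of them, and gave ratio $2-2^{1-\sigma}$ for $\sigma$ FDs. To our knowledge, the ratio $d$ was not known to be optimal for any fixed set of DCs, for any $d\geq2$.

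Our results are the following.

1. For every $d\ge3$ we exhibit one DC with $d$ atoms and a single $\neq$, over a relation with $d$ attributes. Under UGC, it is NP-hard to distinguish inconsistency degree at most $1/d+\varepsilon$ from degree at least $1-\varepsilon$ for this DC.
2. For $d=2$ we obtain the same gap, under UGC, for one DC with four order comparisons.
3. We prove that ratio $d$ can be improved for every fixed set of DCs in which each DC has no comparisons, or has at most two atoms and three comparisons. This includes every combination of the comparison-free DCs and the FDs defined in [3].

Section 2 fixes notation and states the results we use. Section 3 presents the lower bounds and their constructions, and Section 4 the improved ratios. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Background

### 2.1 Denial constraints and the inconsistency degree

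An instance $D$ is a finite, non-empty set of tuples over a fixed schema, with integer values. A DC is a sentence
$$\neg\exists\bar x\,\big(P_1(\bar x_1)\wedge\dots\wedge P_m(\bar x_m)\wedge\chi\big),$$
where $\chi$ is a conjunction of *comparisons* $\neq,<,\le$ between constants and variables of the atoms (cf. [5]). Equalities are expressed by constants and repeated variables in the atoms, and do not count as comparisons. An FD $X\to A$ has two atoms and one comparison.

For a finite set $\Sigma$ of DCs, let $\tau(D)$ be the least number of tuples whose deletion makes $D$ consistent. The measure called $\textit{inc-deg}^{c,g_3}$ in [3] is
$$\textit{inc-deg}(D,\Sigma):=\tau(D)/|D|.$$
A *$\rho$-approximation* returns a number between $\textit{inc-deg}(D,\Sigma)$ and $\rho\cdot\textit{inc-deg}(D,\Sigma)$. The *conflict-hypergraph* has the minimal inconsistent subsets of $D$ as hyperedges, and $\tau(D)$ is the size of its minimum vertex cover. The optimum $\tau^*(D)$ of the linear relaxation is computable in polynomial time. If the DCs have at most $d$ atoms, then $\tau^*\le\tau\le d\tau^*$. We write $[n]$ for $\{1,\dots,n\}$.

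### 2.2 Unique games, influences and string graphs

A *unique game* is a biregular bipartite graph with a permutation $\pi_e$ of $[m]$ on each edge. A labeling $\lambda$ of the vertices by $[m]$ satisfies $e=(a,b)$ if $\lambda(b)=\pi_e(\lambda(a))$. UGC [11], in its standard biregular form, states that for every $\zeta>0$ there is an $m$ for which the following two cases are NP-hard to distinguish: some labeling satisfies a $1-\zeta$ fraction of the edges, or none satisfies more than a $\zeta$ fraction. A proof of UGC has been announced in [18]. We keep it as an explicit hypothesis.

For $g:\Omega^m\to[0,1]$, with the uniform measure on $\Omega$, the *influence* $\mathrm{Inf}_\ell(g)$ is the expected variance of $g$ in coordinate $\ell$ when the other coordinates are fixed. We use the following consequence of Mossel's theorem [17, Theorem 1.14].

**Fact 1.** Let $\Omega$ be finite, and let $\nu$ be a distribution on $\Omega^d$ with uniform marginals, whose support is connected under changes of one entry. For every $\delta>0$ there are $\gamma',\theta>0$ such that, for every $m$ and every $g:\Omega^m\to[0,1]$ with mean at least $\delta/2$ and all influences at most $\theta$,
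$$\mathbb E\big[g(x^0)\cdots g(x^{d-1})\big]\ge\gamma'.$$
Here the vectors $(x^0_\ell,\dots,x^{d-1}_\ell)$, $\ell\in[m]$, are independent samples from $\nu$. □

A *string graph* is an intersection graph of path-connected subsets of the plane. Davies [7, Theorem 1.2] proved that string graphs have Assouad–Nagata dimension at most 2. We need only the following consequence.

**Fact 2.** There is a constant $\ell_0$ such that the vertices of every finite string graph can be colored with three colors so that any two vertices of a monochromatic connected component are at distance at most $\ell_0$ in the whole graph. □

## 3 Constraints for Which the Ratio *d* Is Optimal

Throughout, $k:=d-1$. For $d\ge3$, consider the schema $R(A_1,\dots,A_k,B)$ and the DC
$$\kappa_d:\quad\neg\exists\,\Big(R(x_1,\dots,x_k,b')\wedge\bigwedge_{r=1}^kR(\_,\dots,\_,x_r,\_,\dots,\_,b)\wedge b\neq b'\Big).$$
Here $x_r$ is in position $r$, each $\_$ is a fresh variable, and all variables are quantified. This is an equality-generating dependency. The same formula with $k=1$ would be the FD $A_1\to B$, for which the measure is computable in polynomial time.

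**Example 1.** Over $R(\textit{Product},\textit{Region},\textit{Agent})$, the DC $\kappa_3$ says that if an agent sells product $x_1$ somewhere, and sells something in region $x_2$, then no other agent sells $x_1$ in $x_2$. The instance $\{R(1,1,7),R(1,2,8),R(2,1,8)\}$ violates it, and has inconsistency degree $1/3$. This is the triangle configuration studied by Ruzsa and Szemerédi [20]. □

For $d=2$, a tuple consists of an identifier, a point and a rectangle, and no stored point may lie in a stored rectangle:
$$\kappa_2:\quad\neg\exists\,\big(R(\_;y,z,\_,\_,\_,\_)\wedge R(\_;\_,\_,y^-,y^+,z^-,z^+)\wedge y^-\le y\le y^+\wedge z^-\le z\le z^+\big).$$

**Theorem 1.** Assume UGC. For every $d\ge2$ and $\varepsilon>0$, it is NP-hard, in data complexity, to distinguish instances with $\textit{inc-deg}(D,\{\kappa_d\})\le\frac1d+\varepsilon$ from instances with $\textit{inc-deg}(D,\{\kappa_d\})\ge1-\varepsilon$. □

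Neither the schema nor the constraint depends on $\varepsilon$.

**Corollary 1.** Assume UGC and P ≠ NP. For $\textit{inc-deg}(\cdot,\{\kappa_d\})$, the best constant ratio achievable in polynomial time is exactly $d$, and the best constant additive error is exactly $\frac{d-1}{2d}$. □

### 3.1 From hypergraphs to databases

A *port system* consists of a set $V$ of $n$ vertices and a map $\varphi:V\times[\Delta]\to V^k$, given as a table. We read $(u,\varphi(u,c))$ as the hyperedge found at *port* $c$ of vertex $u$. For $U\subseteq V$, and uniformly random $u$ and $c$, let
$$e(U):=\Pr\big[u\in U\text{ and }\varphi(u,c)\in U^k\big].$$
The system is *$(\delta,\gamma)$-dense* if $e(U)\ge\gamma$ whenever $|U|\ge\delta n$.

The next lemma is a robust form of the hardness of hypergraph vertex cover [1, 12]. Its proof is standard, and is included because we need this order of quantifiers.

**Lemma 1.** Assume UGC. For every $d\ge2$ and $\delta\in(0,1)$ there is $\gamma\in(0,1)$ such that, for every $\eta>0$, the following cases are NP-hard to distinguish:

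- (i) some $U\subseteq V$ has $|U|\ge(1-\frac1d-\delta)n$ and $e(U)\le\eta$;
- (ii) the port system is $(\delta,\gamma)$-dense. □

Our main step is an unconditional reduction that uses no atom to store hyperedges.

**Proposition 1.** For every $d\ge2$ and $\delta,\gamma\in(0,1)$ there are an integer $L$ and a polynomial-time map from port systems to instances $D$ such that:

- (a) $\textit{inc-deg}(D,\{\kappa_d\})\le1-|U|/n+L\cdot e(U)$ for every $U\subseteq V$;
- (b) $\textit{inc-deg}(D,\{\kappa_d\})\ge1-5\delta$ if the system is $(\delta,\gamma)$-dense. □

Each tuple will stand for a vertex together with many of its hyperedges. Every vertex name is split into two random shares, so that a violation can check one of these hyperedges while learning almost nothing about the others.

Both constructions use a finite set of *blocks*, with subsets $\mathrm{Blk}(c,\bar v)$ of equal size for $c\in[\Delta]$ and $\bar v\in V^k$. A *word* is a sequence $\omega=(\omega_1,\dots,\omega_L)$ of blocks. A *record* $(i,u,\bar c,\omega)$ consists of a *level* $i\in[L]$, a *label* $u\in V$, ports $\bar c\in[\Delta]^L$, and a word such that
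$$\omega_i\in\mathrm{Blk}(c_i,(u,\dots,u)),\qquad \omega_j\in\mathrm{Blk}(c_j,\varphi(u,c_j))\quad\text{for }j\ne i.$$
The instance $D$ has one tuple for each record. All levels have the same size.

### 3.2 An encoding with one inequality

Let $d\ge3$. Take a sufficiently large prime $p\ge\max(n,\Delta)$, and regard $V$ and $[\Delta]$ as subsets of $\mathbb F_p$. Let $W:=\mathbb F_p^2$. For $v\in\mathbb F_p$, let
$$E_v:=\{(y,z)\in W^2: y'z'+y''+z''=v\},\qquad\text{where } y=(y',y''),\ z=(z',z'').$$
A block is a list of $d$ pairs $(y^0,z^0),\dots,(y^k,z^k)\in W^2$, and
$$\mathrm{Blk}(c,\bar v):=E_c\times E_{v_1}\times\dots\times E_{v_k}.$$
We write $(y_j^r,z_j^r)$ for the pairs of $\omega_j$, and put $\bar z_j:=(z_j^1,\dots,z_j^k)$. The tuple of a record has the following values, with lists coded injectively as integers.

- $A_r$ lists $y_j^r$ and $z_j^{r+1}$ for all $j\in[L]$, where $z^{k+1}_j$ means $z^1_j$.
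- In addition, $A_1$ lists all $y_j^0$, and $A_2$ lists all $z_j^0$.
- $B$ is $(i,\bar z_i)$.

The tuple determines the record; the pairs with index $0$ serve only this purpose. Since $k\ge2$, *the two halves of any pair lie in different attributes among $A_1,\dots,A_k$.*

The analysis uses two properties of $E_v$. The first is the expansion of point-line incidences. The second is a dense-model statement in the sense of Green and Tao [9], which we prove by the energy increment of Frieze and Kannan [8]. Expectations and norms refer to uniform measures.

**Lemma 2.**

- (a) For all $\alpha,\beta:W\to\mathbb R$, we have $\big|\mathbb E_{E_v}[\alpha(y)\beta(z)]-\mathbb E\alpha\,\mathbb E\beta\big|\le p^{-1/2}\|\alpha\|_2\|\beta\|_2$.
- (b) For every $\xi\in(0,1)$ there is $p_0(\xi)$ with the following property. If $p\ge p_0(\xi)$, then for every $f:E_v\to[0,1]$ there is a *model* $\tilde f:W^2\to[0,1]$ such that, for all $\alpha,\beta:W\to[0,1]$,
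$$\big|\mathbb E_{E_v}[f(y,z)\alpha(y)\beta(z)]-\mathbb E_{W^2}[\tilde f(y,z)\alpha(y)\beta(z)]\big|\le\xi.\qquad\square$$

### 3.3 An encoding with two atoms

Let $d=2$ and $V=\mathbb Z_n$. A block is a pair $(y,z)\in\mathbb Z_n^2$, and $\mathrm{Blk}(c,v):=\{(y,z):y+z=v\}$. Write the elements of $\mathbb Z_n$ as the digits $1,\dots,n$, and read strings of $L$ digits as numbers in base $n+1$. The tuple of a level-$i$ record has its own identifier, the point
$$(y_1\cdots y_{i-1}0\cdots0,\ \ z_L\cdots z_1),$$
and the rectangle
$$[y_1\cdots y_i0\cdots0,\ y_1\cdots y_in\cdots n]\times[z_L\cdots z_i0\cdots0,\ z_L\cdots z_in\cdots n].$$
The rectangle thus contains both shares of block $i$, and one share of every other block.

This prefix-suffix layout is familiar from rectangle stabbing [19]. The use of many levels, each attached sparsely to earlier ones, is related to constructions of box graphs with large chromatic number [4, 6].

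## 4 Constraints with a Better Ratio

The comparisons in $\kappa_d$ cannot be reduced in number.

**Theorem 2.** Let $d\ge2$, and let $\Sigma$ be a finite set of DCs with at most $d$ atoms each. Suppose that every DC in $\Sigma$ has

- (a) no comparisons, or
- (b) at most two atoms and at most three comparisons, or
- (c) at most two atoms and only comparisons of the form $\ne$.

Then, for some $\varepsilon>0$ depending on $\Sigma$, there is a deterministic polynomial-time $(d-\varepsilon)$-approximation of $\textit{inc-deg}(\cdot,\Sigma)$. □

The algorithm removes short odd cycles, as in [2], and then improves the rounding of the linear relaxation with a large consistent subset, in the spirit of [10, 13]. The main task is to show that such a subset exists. Together, Theorems 1 and 2 give the exact number of comparisons needed.

**Corollary 2.** Assume UGC and P ≠ NP. Let $c(d)$ be the least $c$ for which some finite set of DCs, each with at most $d$ atoms and $c$ comparisons, admits no polynomial-time approximation with a constant ratio below $d$. Then $c(2)=4$, and $c(d)=1$ for all $d\ge3$. □

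## 5 Extensions and Discussion

The ratio in [3] cannot be improved for DCs in general, even when the constraints are fixed. On the other hand, it is not optimal for any single set of comparison-free DCs and FDs with $d\ge2$. The improvement in Theorem 2 may be very small, and we have proved it for the value of the measure, without constructing a repair.

Corollary 2 classifies constraint languages. It does not give the best ratio for each individual $\Sigma$, and we do not know whether it is decidable that this ratio equals $d$. We also leave open two-atom DCs that combine one to three order comparisons with arbitrarily many occurrences of $\neq$.

## Appendix. Proofs of Results

**Proof of Lemma 1:** Fix an integer $q\ge2/\delta$. To *blur* an element $x$ of a finite set $X$, choose $h\in[q]$ uniformly. Return $(x,h)$ if $h\ne1$, and otherwise return $(x',1)$ with $x'\in X$ uniform. Vectors are blurred independently in each coordinate.

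Let $\Omega:=\mathbb Z_d\times[q]$. Let $\nu$ be the distribution of the blur of $(s,s+1,\dots,s+k)$, for uniform $s\in\mathbb Z_d$. Its marginals are uniform. Its support is connected, since the entries can be replaced by $(0,1)$ one at a time. Take $\gamma',\theta$ from Fact 1 and put $\gamma:=\delta\gamma'/4$. Given $\eta$, apply UGC with $\zeta<\min(\eta/d,\ \delta\theta^2/(16q))$.

Let $V$ consist of the pairs $(b,x)$, with $b$ a right vertex of the game and $x\in(\Omega\times[q])^m$. Draw $(u_0,\dots,u_k)\in V^d$ as follows.

1. Choose a uniform left vertex $a$, and independent uniform edges $e_r=(a,b_r)$ at $a$, for $0\le r\le k$.
2. Choose $x^0,\dots,x^k\in\Omega^m$ as in Fact 1.
3. Put $u_r:=(b_r,\mathrm{blur}(\pi_{e_r}x^r))$, where $(\pi x)_{\pi(\ell)}:=x_\ell$.

The vertex $u_0$ is uniform on $V$. The conditional probabilities given $u_0$ have a common denominator $\Delta$ of polynomial size. So we can tabulate $\varphi$ such that $(u,\varphi(u,c))$ has exactly this distribution.

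Suppose that $\lambda$ satisfies a $1-\zeta$ fraction of the edges. Let $U$ contain the $(b,x)$ for which $x_{\lambda(b)}=((s,h),h')$ has $s\ne0$ and $h,h'\ne1$. Then $|U|/n=(1-\frac1d)(1-\frac1q)^2\ge1-\frac1d-\delta$. If all $e_r$ are satisfied, one of the $d$ inspected symbols is obtained by blurring $0$ twice, and its vertex is outside $U$. Hence $e(U)\le d\zeta\le\eta$.

Now suppose that no labeling satisfies more than a $\zeta$ fraction, and let $|U|\ge\delta n$. On $\Omega^m$, define
$$f_b(x):=\Pr[(b,\mathrm{blur}(x))\in U],\qquad g_a(x):=\mathbb E_{e=(a,b)}\,f_b(\pi_ex).$$
Then $e(U)=\mathbb E_a\mathbb E\prod_r g_a(x^r)$. Also, $g_a$ has mean at least $\delta/2$ for at least a $\delta/2$ fraction of the $a$.

We bound the total influence of $f_b$. Write $f_b=\mathbb E_{\bar h}f_{b,\bar h}$ by conditioning on the choices $\bar h\in[q]^m$ of the blur. The Efron–Stein component $(f_{b,\bar h})_J$ vanishes unless $h_\ell\ne1$ for all $\ell\in J$. By Cauchy–Schwarz, $\|(f_b)_J\|_2^2\le(1-1/q)^{|J|}\,\mathbb E_{\bar h}\|(f_{b,\bar h})_J\|_2^2$. Therefore
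$$\sum_\ell\mathrm{Inf}_\ell(f_b)=\sum_J|J|\,\|(f_b)_J\|_2^2\le\max_s s(1-1/q)^s\le q.$$

Suppose that at least a $\delta/4$ fraction of the $a$ have a coordinate $\ell_a$ with $\mathrm{Inf}_{\ell_a}(g_a)>\theta$. By convexity of influences, at least a $\theta/2$ fraction of the edges $e=(a,b)$ at such an $a$ have $\mathrm{Inf}_{\pi_e(\ell_a)}(f_b)\ge\theta/2$. Label $a$ by $\ell_a$. Label $b$ at random among the at most $2q/\theta$ coordinates with influence at least $\theta/2$ on $f_b$. In expectation this satisfies a fraction at least $\delta\theta^2/(16q)>\zeta$, a contradiction. So Fact 1 applies to at least a $\delta/4$ fraction of the $g_a$, and $e(U)\ge\gamma$. □

**Proof of Lemma 2:** (a) The bipartite graph $E_v$ is $p$-regular. Two distinct elements $y$ have one common neighbor if their first components differ, and none otherwise. So the incidence matrix $Q$ satisfies $QQ^T=pI+J-J'$, where $J$ is the all-ones matrix and $J'$ is block diagonal with all-ones blocks. Since $J'$ is positive semidefinite, $Q/p$ has norm at most $p^{-1/2}$ on vectors of mean zero.

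(b) Let $\rho:=p\cdot1_{E_v}$ and $h:=\rho f$, with $h=0$ outside $E_v$. Then $\mathbb E_{E_v}[f\alpha\beta]=\mathbb E_{W^2}[h\alpha\beta]$. Let $s:=2^{\lceil16/\xi^2\rceil+1}$, and assume $s/\sqrt p\le\xi/2$.

Let $\mathcal P$ be a product of two partitions of $W$, each with at most $s$ parts. The subscript $\mathcal P$ denotes averaging over its cells. By (a), each cell contributes at most $1/p$ to $\|\rho_{\mathcal P}-1\|_2^2$. Hence $\|\rho_{\mathcal P}-1\|_2\le\xi/2$. As $0\le h_{\mathcal P}\le\rho_{\mathcal P}$, we get $\|h_{\mathcal P}\|_2^2\le4$.

Start with the trivial partitions. While some $Y,Z\subseteq W$ have $|\mathbb E[(h-h_{\mathcal P})1_{Y\times Z}]|>\xi/2$, refine the two partitions by $Y$ and $Z$. Each step increases $\|h_{\mathcal P}\|_2^2$ by more than $\xi^2/4$, so the process stops before either partition exceeds $s$ parts. By bilinearity, the final $\mathcal P$ satisfies $|\mathbb E[(h-h_{\mathcal P})\alpha\beta]|\le\xi/2$ for all $[0,1]$-valued $\alpha,\beta$.

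Take $\tilde f:=\min(h_{\mathcal P},1)$. Since $|h_{\mathcal P}-\tilde f|\le|\rho_{\mathcal P}-1|$, this adds an error of at most $\xi/2$. □

**Proof of Proposition 1(a):** In both constructions, every violation has the following property.

(∗) If the first atom is matched to the record $(i,u,\bar c,\omega)$, then the labels of the other $k$ matched tuples form the vector $\varphi(u,c_j)$ for some $j\ne i$.

For $d=2$, the point of a level-$i$ record lies in the rectangle of a level-$j$ record exactly when $j<i$ and the two words agree on $y_1,\dots,y_j$ and on $z_j,\dots,z_L$. In that case they have the same block $j$, which gives (∗).

For $d\ge3$, let $t_0,\dots,t_k$ be a violation, and let $(j,\bar z)$ be the common $B$-value of $t_1,\dots,t_k$. As $t_r$ agrees with $t_0$ on $A_r$, the two have the same $y_j^r$ and $z_j^{r+1}$. Letting $r$ vary shows that $\bar z$ is the vector $\bar z_j$ of $t_0$. The $B$-value of $t_0$ is different from $(j,\bar z)$, so $j\ne i$. Moreover, $t_0$ and $t_r$ have the same pair $(y_j^r,z_j^r)$. Since $t_r$ has level $j$ and the sets $E_v$ are disjoint, (∗) follows.

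Now keep the records with $u\in U$ and $\varphi(u,c_j)\notin U^k$ for all $j$. By (∗), they form a consistent set. By the union bound, they are at least a fraction $|U|/n-L\cdot e(U)$ of $D$. □

**Proof of Proposition 1(b):** Let the system be $(\delta,\gamma)$-dense. Call $u\in T$ *loose in* $T\subseteq V$ if $\Pr_c[\varphi(u,c)\in T^k]<\gamma$. The set $U$ of vertices loose in $T$ has $e(U)<\gamma$. Therefore
$$\text{for every }T\subseteq V,\text{ fewer than }\delta n\text{ vertices are loose in }T.\tag{1}$$

Let $\mu_i$ be the distribution of the word of a uniform level-$i$ record. Let $\mu$ be the distribution obtained by choosing $u,\bar c$ uniformly, and then $\omega_j\in\mathrm{Blk}(c_j,\varphi(u,c_j))$ uniformly and independently for *all* $j$.

Fix a consistent $S\subseteq D$. We will define $0/1$-valued functions $G_1,\dots,G_L$ on words, with $\sum_iG_i\le1$, such that $G_i=1$ on the word of every level-$i$ tuple of $S$. We will then prove
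$$\mathbb E_{\mu_i}G_i\le4\delta+M\cdot\mathbb E_\mu G_i,\tag{2}$$
where $M$ depends only on $d,\delta,\gamma$. With $L:=\lceil M/\delta\rceil$, this gives
$$\frac{|S|}{|D|}\le\frac1L\sum_i\mathbb E_{\mu_i}G_i\le4\delta+\frac ML\le5\delta,$$
as required.

*The case $d=2$.* Put $M:=1/\gamma$. The instance has $Ln^{L+1}\Delta^L$ tuples, which is polynomial. Let $H_j(\omega)=1$ if some level-$j$ tuple of $S$ agrees with $\omega$ on $y_1,\dots,y_j,z_j,\dots,z_L$, and let $H_j(\omega)=0$ otherwise. Put
$$G_i:=H_iN,\qquad N:=\prod_{j<i}(1-H_j).$$
At most one $G_i$ equals $1$. By consistency, $G_i=1$ on the level-$i$ tuples of $S$.

Generate both $\mu_i$ and $\mu$ from independent uniform $u,\bar c,z_1,\dots,z_L$, by solving for the $y_j$. The two words differ only in $y_i$, and $N$ depends on neither $y_i$ nor $c_i$. Let $T$ be the set of $v$ for which setting $y_i:=v-z_i$ gives $H_i=1$. Then
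$$\mathbb E_{\mu_i}G_i=\Pr[N=1,\ u\in T],\qquad \mathbb E_\mu G_i=\Pr[N=1,\ \varphi(u,c_i)\in T].$$
The set $T$ is determined by $y_1,\dots,y_{i-1},z_i,\dots,z_L$, which are jointly uniform and independent of $u$. By (1), $u$ is loose in $T$ with probability less than $\delta$. Since $c_i$ is independent of $(u,T,N)$,
$$\mathbb E_\mu G_i\ge\gamma\Pr[N=1,\ u\in T,\ u\text{ not loose in }T]\ge\gamma\,(\mathbb E_{\mu_i}G_i-\delta).$$
This proves (2).

*The case $d\ge3$.* Choose an integer $M$ with $(1-\gamma\delta^k)^M\le\delta$; this fixes $L$. Choose $\xi$ such that $\xi':=d2^L\xi$ satisfies $(M+1)\xi'\le\delta/2$. Let $p$ be the least prime with
$$p\ge\max(n,\Delta,p_0(\xi),\xi^{-2})\qquad\text{and}\qquad dL2^Mp^{-1/2}\le\delta/2.$$
The instance has $Ln\Delta^Lp^{3dL}$ tuples, which is polynomial.

Write $A_r(\omega)$ for the $A_r$-value read from a word. Let $F_{j,r}(\omega)=1$ if $S$ has a tuple with $A_r$-value $A_r(\omega)$ and $B$-value $(j,\bar z_j)$, and let $F_{j,r}(\omega)=0$ otherwise. This function depends only on the entries of $\omega$ listed in $A_r$ or in $\bar z_j$; we call these its *arguments*. Put
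$$H_j:=\prod_{r=1}^kF_{j,r},\qquad G_i:=H_iN,\qquad N:=\prod_{j\ne i}(1-H_j).$$
At most one $G_i$ equals $1$. A level-$i$ tuple of $S$ witnesses $H_i=1$ on its own word. If that word had $H_j=1$ for some $j\neq i$, then $S$ would violate $\kappa_d$. So $G_i=1$ on it. We fix $i$ and prove (2) in three steps.

*Step 1: making block $i$ uniform.* Fix $r\in[k]$, $v\in V$, and all arguments of $F_{i,r}$ other than $(y_i^r,z_i^r)$. Restrict the resulting function to $E_v$, and take its model from Lemma 2(b). Doing so for every choice of the other arguments defines a $[0,1]$-valued function $F_r^v$ with the same arguments as $F_{i,r}$. Put
$$w(\bar v):=\prod_{r=1}^kF_r^{v_r}.$$
We claim that, for all $c,\bar v$ and all fixed blocks $\omega_j$, $j\ne i$,
$$\Big|\mathbb E_{\omega_i\in\mathrm{Blk}(c,\bar v)}\,G_i-\mathbb E_{\omega_i\in(W^2)^d}\,[N\,w(\bar v)]\Big|\le\xi'.\tag{3}$$

The vectors $\bar z_j$, $j\neq i$, are fixed. So $N$ expands into a signed sum of $2^{L-1}$ terms $\prod_r\alpha_r(A_r(\omega))$, with $0/1$-valued $\alpha_r$. Consider one term multiplied by $H_i$. We change the $d$ independent pairs of block $i$ one at a time, conditioning on the others.

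Every factor depends on at most one half of pair $0$. By Lemma 2(a), making this pair uniform on $W^2$ changes the expectation by at most $\xi$.

For pair $r\ge1$, only $F_{i,r}$ can depend on both halves. Indeed, no $A_s$ lists both, and for $s\ne r$ the entry $y_i^r$ is not an argument of $F_{i,s}$ or $F_s^{v_s}$. The other factors thus multiply to $\alpha(y_i^r)\beta(z_i^r)$, with $[0,1]$-valued $\alpha,\beta$. By Lemma 2(b), making the pair uniform and replacing $F_{i,r}$ by $F_r^{v_r}$ changes the expectation by at most $\xi$. Summing over pairs and terms gives (3).

*Step 2: comparing $\mu_i$ with $\mu$.* Draw $u$, and the ports and blocks with $j\ne i$, as under $\mu$. Independently, draw $\omega_i\in(W^2)^d$ and fresh ports $c'_1,\dots,c'_M$ uniformly. Put
$$w_0:=w(u,\dots,u),\qquad w_s:=w(\varphi(u,c'_s)),\qquad \psi:=w_0\prod_{s=1}^M(1-w_s).$$
All these quantities lie in $[0,1]$, and $\prod_s(1-w_s)\ge1-\sum_sw_s$. Hence $Nw_0\le\psi+\sum_{s=1}^MNw_s$. By (3), we have $\mathbb E[Nw_0]\ge\mathbb E_{\mu_i}G_i-\xi'$, and $\mathbb E[Nw_s]\le\mathbb E_\mu G_i+\xi'$ for $s\ge1$. Therefore
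$$\mathbb E_{\mu_i}G_i\le\mathbb E\psi+M\cdot\mathbb E_\mu G_i+\delta/2.\tag{4}$$

*Step 3: bounding $\mathbb E\psi$.* Condition on $u$, on all ports and on $\omega_i$. The remaining pairs, fewer than $dL$, are then independent. The function $\psi$ is a signed sum of $2^M$ products of functions $F_r^v$. Each $F_r^v$ depends on the remaining pairs only through $A_r$, and so on at most one half of each pair. By Lemma 2(a), making these pairs uniform one at a time changes $\mathbb E\psi$ by at most $dL2^Mp^{-1/2}\le\delta/2$.

After this change, the whole word is independent of $u,c'_1,\dots,c'_M$. Fix the word, and let $T:=\{v\in V:w(v,\dots,v)\ge\delta\}$. For $v\in T$, every $F_r^v$ is at least $\delta$. Hence $w(\bar v)\ge\delta^k$ for all $\bar v\in T^k$. There are three cases.

- If $u\notin T$, then $\psi\le w_0<\delta$.
- If $u\in T$ is not loose in $T$, the expectation of $\psi$ over the fresh ports is at most $(1-\gamma\delta^k)^M\le\delta$.
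- By (1), $u$ is loose in $T$ with probability less than $\delta$.

So, in the original distribution, $\mathbb E\psi\le3\delta+\delta/2$. With (4), this proves (2). □

**Proof of Theorem 1:** We may assume $\varepsilon<1$. Put $\delta:=\varepsilon/5$. Take $\gamma$ from Lemma 1, then $L$ from Proposition 1, and finally $\eta:=\delta/L$. Proposition 1 maps case (i) of Lemma 1 to degree at most $\frac1d+2\delta$, and case (ii) to degree at least $1-5\delta$. □

**Proof of Corollary 1:** A smaller ratio, or a smaller additive error, would distinguish the two cases of Theorem 1 for small $\varepsilon$. Conversely, with $x:=\tau^*(D)/|D|$, the degree lies in $[x,\min(1,dx)]$. The upper end is a $d$-approximation. The interval has length at most $1-1/d$, so its midpoint has the stated additive error. □

**Proof of Theorem 2:** In DCs of type (b), split each $\ne$ into the cases $<$ and $>$. This gives an equivalent finite set of DCs. Let $\ell$ be an integer that is at least the constant $\ell_0$ of Fact 2, and at least $2^{r+1}$ whenever a DC of type (c) has $r$ comparisons.

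The algorithm first removes the tuples that are inconsistent on their own. In the graph of inconsistent pairs, it then removes the vertices of odd cycles of length at most $2\ell+1$, one cycle at a time, until no such cycle remains. Let $D_0$ be the set of removed tuples, and $D':=D\setminus D_0$. A cycle of length $2s+1$ requires $s+1$ deletions, so
$$\frac{\ell+1}{2\ell+1}\,|D_0|+\tau(D')\le\tau(D)\le|D_0|+\tau(D').\tag{5}$$

*Claim.* There is a rational $\beta\in(0,1)$, depending only on the schema and $\Sigma$, and a random consistent $I\subseteq D'$ with $\Pr[t\in I]\ge\beta$ for all $t\in D'$.

Assume the claim, and let $(x_t)$ be an optimal fractional cover for $D'$. Delete $t$ if $x_t\ge\frac1{d-\beta}$, or if $t\notin I$ and $x_t\ge\frac{1-\beta}{d-\beta}$. If a hyperedge has no tuple of the first kind, then all its tuples have $x_t\ge1-\frac{d-1}{d-\beta}=\frac{1-\beta}{d-\beta}$, and one of them is outside $I$. So the deletions restore consistency. Each $t$ is deleted with probability at most $(d-\beta)x_t$, whence $\tau(D')\le(d-\beta)\tau^*(D')$. By (5), the number
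$$\frac{|D_0|+(d-\beta)\,\tau^*(D')}{|D|}$$
is an approximation with ratio $\max\big(2-\frac1{\ell+1},\,d-\beta\big)<d$. Computing it does not require $I$.

It suffices to prove the claim for each $\kappa\in\Sigma$ separately, and then to intersect independent samples. DCs with one atom already hold in $D'$.

*DCs without comparisons.* Let $K$ be the set of constants of $\kappa$, let $a$ be the maximum arity, and let $Q$ be a set of $a$ further constants. Let $h$ fix $K$ and map every other value independently and uniformly into $Q$. Independently, choose a uniform ground atom $t^*$ over $K\cup Q$. Put $I:=\{t\in D':h(t)=t^*\}$ if $\{t^*\}\models\kappa$, and $I:=\emptyset$ otherwise.

A violation in $I$ would be mapped by $h$ to a violation in $\{t^*\}$, so $I\models\kappa$. With probability at least $a^{-a}$, the map $h$ is injective on the values of a given $t\in D'$, and then $\{h(t)\}\models\kappa$. The number of choices for $t^*$ is constant, so the claim holds.

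*DCs with two atoms.* For $s,t\in D'$, write $s\to t$ if matching the first atom to $s$ and the second to $t$ violates $\kappa$. Let $\Gamma$ be the graph on $D'$ that joins two tuples when they have a common predecessor. We show below that $D'$ has a partition into *clusters* such that:

- (C1) any two tuples of a cluster are at distance at most $\ell$ in $\Gamma$;
- (C2) the successors of any tuple lie in at most three clusters.

No successor of $t$ lies in the cluster of $t$. Otherwise (C1) would give a closed walk of odd length at most $2\ell+1$ in the graph of inconsistent pairs, and hence a short odd cycle in $D'$.

Select each cluster independently with probability $1/2$. Let $I$ contain $t$ if the cluster of $t$ is selected and no cluster containing a successor of $t$ is selected. Then $I\models\kappa$, and $\Pr[t\in I]\ge1/16$.

It remains to find the clusters. The relation $s\to t$ is a conjunction of conditions on $s$ alone, conditions on $t$ alone, equalities of join values, and comparisons between $s$ and $t$. Tuples without predecessors form singleton clusters. Tuples with different join values in the second atom lie in different components of $\Gamma$. So we may fix the join values and consider only tuples that satisfy the conditions of their atom. Only the comparisons between $s$ and $t$ are left.

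*Type (b).* Negating and shifting integer values as needed, we obtain maps $f,g$ into $\mathbb R^3$ such that $s\to t$ exactly when $f(s)\le g(t)$ in every coordinate. For $t$ with a predecessor, let
$$C_t:=\bigcup_{s\to t}\{x\in\mathbb R^3:f(s)\le x\le g(t)\}.$$
This is a union of boxes that contain $g(t)$, so it is path-connected. Project the sets $C_t$ to a plane along $(1,1,1)$.

If $t,t'$ have a common predecessor $s$, then $f(s)\in C_t\cap C_{t'}$. Conversely, suppose that the projections meet. Then some $x\in C_t$ and $x'\in C_{t'}$ differ by a multiple of $(1,1,1)$, say with $x\le x'$. Some $s\to t$ has $f(s)\le x\le x'\le g(t')$, so $s\to t'$ as well.

Thus $\Gamma$ is a string graph. The monochromatic components from Fact 2 satisfy (C1). The successors of a tuple form a clique in $\Gamma$, which meets at most one component of each color. This gives (C2).

*Type (c).* Take the connected components of $\Gamma$ as clusters, so that (C2) holds. Let the comparisons between $s$ and $t$ be $f_h(s)\ne g_h(t)$, for $h\in[r]$. Consider a shortest path $t_0,\dots,t_m$ in $\Gamma$, and choose a predecessor $s_i$ of each $t_i$. For even $i\ne j$ we cannot have $s_i\to t_j$, since $t_i$ and $t_j$ are not adjacent. So the matrix with entries
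$$\prod_{h=1}^r\big(f_h(s_i)-g_h(t_j)\big),\qquad i,j\text{ even},$$
is diagonal with non-zero diagonal. Expanding the product shows that its rank is at most $2^r$. Hence $m<2^{r+1}\le\ell$, which is (C1). □

**Proof of Corollary 2:** The upper bounds on $c(d)$ follow from Corollary 1, since $\kappa_2$ has four comparisons and $\kappa_d$ has one for $d\ge3$. The lower bounds follow from Theorem 2, by type (b) for $d=2$ and by type (a) for $d\ge3$. □
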